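\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption (H)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Var}{Var}

\title[A short proof for decompounding with unknown noise]{Decompounding with unknown noise: a short proof of the risk bound through level crossings}
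\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, elementary proof of Garnier's bound on the mean integrated squared error of a Fourier estimator of the jump density, when independent compound Poisson processes are observed with unknown noise. A level-crossing inequality identifies the branch of the empirical logarithm, and the error is then estimated one frequency at a time. The resulting bound holds for every number of channels and every admissible cutoff. It implies Garnier's inequality, with the same constants, under the condition on the number of channels that the original proof uses. That condition differs from the one printed in the original statement, and we show by an example that the printed one is not sufficient.
\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classifications:} 62G05, 62G07, 60E10.

\tableofcontents

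\section{Introduction}

\subsection{Motivation}

The model studied here contains two inverse problems of nonparametric statistics.

\subsubsection*{Deconvolution}
A density has to be recovered from a sample to which independent errors have been added. Fourier methods apply when the law of the errors is known \cite{CH88}, and also when it can be learned from a second sample \cite{Joh09}.

\subsubsection*{Decompounding}
The jump law of a compound Poisson process has to be recovered from discrete observations \cite{BG03}. Here Fourier methods require a continuous logarithm of the empirical characteristic function \cite{EGS07,Coc18a,DK19}. The case of a known Gaussian perturbation is treated in \cite{Gug07}.

\medskip

Garnier \cite{Gar24}, motivated by measurements of fitness along bacterial lineages, considers $J$ independent compound Poisson processes observed with errors of unknown law. The errors are eliminated by comparing two observation times. The main theorem of that article bounds the $L^2$-risk of the resulting estimator.

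The difficulty is that a continuous logarithm at frequency $u$ depends on the whole path between $0$ and $u$, so that a uniform deviation bound is needed. Such bounds have been derived from maximal inequalities for empirical processes \cite{NR09} and from Talagrand's inequality \cite{Coc18b}. The proof in \cite{Gar24}, the only one we know for this model, adapts the work of Duval and Kappus \cite{DK19}. It uses a grid of frequencies with an asymptotically tuned mesh, an auxiliary event for the empirical first moment, a stopping frequency, and a perturbation lemma for the logarithm quoted from \cite{DK19}. The proof below needs none of these.

\subsection{Main results and organisation of the article}

In the notation of Section~\ref{sec:model}, the inequality of \cite[Theorem 1]{Gar24} reads
\begin{equation}\label{eq:G}
\E\norm{\hat f_{m,J}-f}^2\le\norm{f_m-f}^2
+\frac{4}{(t_2-t_1)^2}\sum_{i=1}^2\bigg(\frac{e^{4t_i}}{J}\int_{-m}^m\frac{\mathrm{d}u}{|\varphi_\eps(u)|^2}+K R_i\bigg),
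\end{equation}
where
\[
K=m\ln^2J+8mt_2^2+\int_{-m}^m|\log\varphi_\eps(u)|^2\diff u,
\qquad
R_i=\frac{\E[X^2]}{Jt_i}+\frac{\E[\eps^2]}{Jt_i^2}+\frac{4m}{(Jt_i)^2}.
\]
It is asserted for $J$ large enough and for cutoffs $m$ below an explicit threshold.

Theorem~\ref{thm:main} is a risk bound for all these cutoffs, with no further condition on $J$. Corollary~\ref{cor:G} deduces \eqref{eq:G} from it whenever $J$ is large in the sense used in the proof of \cite{Gar24}. The conditions on $J$ printed in the statement of \cite{Gar24} omit a factor that is present in that proof (Remark~\ref{rem:condition}). With the printed conditions alone the statement is false (Proposition~\ref{prop:counter}). Restoring this factor is the only change we make to it.

Two observations shorten the proof. First, a smooth path that reaches a high level must cross a band below it, and the expected distance travelled above the bottom of the band is bounded by the Cauchy--Schwarz inequality. This is an elementary form of Rice's method \cite{Ric45,Kra06}, and it replaces the discretisation. Second, uniform control is needed only to identify the branch of the logarithm. The size of the error and the effect of the truncation are decided at a single frequency. The use of a good event and of the principal logarithm of $\hat\varphi/\varphi$ is standard; see \cite{EGS07,Gug07,Coc18a,DK19}.

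Section~\ref{sec:model} contains the model and the statements, and Section~\ref{sec:proofs} the proofs. The only lemma is proved in Appendix~\ref{sec:lemma}. The complete proof of \eqref{eq:G} consists of Sections~\ref{sec:proofmain} and~\ref{sec:proofcor} and that appendix.

\section{Decompounding with unknown noise}\label{sec:model}

\subsection{Notation}

We write $\varphi_U(u)=\E[e^{\ii uU}]$ for the characteristic function of a real random variable $U$, and $\Log$ for the principal logarithm. Let $g$ be a continuous complex function without zeros on an interval containing $0$, with $g(0)=1$. Its \emph{distinguished logarithm} $\log g$ is the unique continuous function on that interval such that $e^{\log g}=g$ and $\log g(0)=0$. If $g$ is of class $C^1$, then $\log g(u)=\int_0^u g'/g$.

\subsection{Statistical setting}

Fix $0<t_1<t_2$. The data are
\[
Z_t^j=\sum_{k=1}^{N_t^j}X_k^j+\eps_t^j,\qquad t\in\{t_1,t_2\},\quad j=1,\dots,J.
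\]
The $N^j$ are Poisson processes, with intensity $1$ as in \cite{Gar24}. The $X_k^j$ are copies of a variable $X$ with density $f\in L^2(\R)$, and the $\eps_t^j$ are copies of a variable $\eps$. All these objects are independent.

\begin{assumption}
The variables $X$ and $\eps$ are square integrable, and $\varphi_\eps$ has no real zero.
\end{assumption}

The assumptions $(H_1)$--$(H_5)$ of \cite{Gar24} amount to (H) together with $\varphi_X\in L^1(\R)$ and $\E[\eps]=0$. The last two are not needed for the upper bounds.

\subsubsection*{Construction of the estimator}
By the compound Poisson formula,
\begin{equation}\label{eq:L}
L_i:=\log\varphi_{Z_{t_i}}=t_i(\varphi_X-1)+\log\varphi_\eps,
\qquad\text{so that}\qquad
\varphi_X=1+\frac{L_2-L_1}{t_2-t_1}.
\end{equation}
The empirical counterparts are
\[
\hat\varphi_i(u)=\frac1J\sum_{j=1}^Je^{\ii uZ_{t_i}^j},\qquad
\tilde L_i=\log\hat\varphi_i\cdot\mathbf 1_{\{|\log\hat\varphi_i|\le\ln J\}},\qquad
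\tilde\varphi_X=1+\frac{\tilde L_2-\tilde L_1}{t_2-t_1}.
\]
If $\hat\varphi_i$ has a zero between $0$ and $u$, its logarithm is undefined and we put $\tilde L_i(u)=0$; any value of modulus at most $\ln J$ would do. For $m>0$, Garnier's estimator and its target are
\[
\hat f_{m,J}(x)=\frac1{2\pi}\int_{-m}^me^{-\ii ux}\tilde\varphi_X(u)\diff u,
\qquad
f_m(x)=\frac1{2\pi}\int_{-m}^me^{-\ii ux}\varphi_X(u)\diff u.
\]

\subsection{Risk bounds}

The admissible cutoffs are those below
\[
C^J_{t_1,t_2}=\inf\Big\{m\ge0:\ 3t_2-t_1+\sup_{[-m,m]}|\log\varphi_\eps|>\ln J\Big\}.
\]
Put $\rho=\min(1,t_2-t_1)$ and $c_m=\min_{[-m,m]}|\varphi_\eps|>0$. For $i=1,2$, define
\[
\sigma_i^2=\Var(Z_{t_i})\le t_i\E[X^2]+\E[\eps^2],\qquad
s_i=\rho\sqrt J\,e^{-2t_i}c_m,\qquad
r_i=\frac{m\sigma_i}{s_i}\,e^{-s_i^2/8}.
\]
Up to the factor $\rho$, the number $s_i$ is a lower bound for the ratio of $|\varphi_{Z_{t_i}}|$ to the sampling error $J^{-1/2}$ on $[-m,m]$.

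\begin{theorem}\label{thm:main}
Under \textup{(H)}, for every $J$ and every $0<m<C^J_{t_1,t_2}$,
\[
\E\norm{\hat f_{m,J}-f}^2\le\norm{f_m-f}^2
+\frac{1}{(t_2-t_1)^2}\sum_{i=1}^2\bigg(\frac{e^{4t_i}}{J}\int_{-m}^m\frac{\mathrm{d}u}{|\varphi_\eps(u)|^2}+30\,m\,(\ln J)^2\,r_i^{2/3}\bigg).
\]
\end{theorem}

\begin{corollary}[Garnier's bound]\label{cor:G}
Assume \textup{(H)} and let $0<m<C^J_{t_1,t_2}$. Inequality \eqref{eq:G} holds as soon as, for $i=1,2$,
\begin{equation}\label{eq:large}
t_i<\tfrac14\ln(Jt_i)\qquad\text{and}\qquad s_i^2\ge20\ln(Jt_i).
\end{equation}
In particular, for each fixed $m>0$, it holds for all sufficiently large $J$.
\end{corollary}

\begin{remark}\label{rem:condition}
The first inequality in \eqref{eq:large} is the first condition of \cite[Theorem 1]{Gar24}. Step~3 of the proof of that theorem takes $J$ so large that
\begin{equation}\label{eq:gamma}
\gamma\,e^{2t_i}\sqrt{\frac{\ln(Jt_i)}{Jt_i}}<1,
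\end{equation}
where $\gamma$ has been fixed earlier by $\gamma c_m=2\zeta/\rho$, with $\zeta>\sqrt{5t_i}$. Substituting these values in \eqref{eq:gamma} gives $s_i^2>20\ln(Jt_i)$. Corollary~\ref{cor:G} therefore covers every case that the original proof covers. The second condition printed in \cite[Theorem 1]{Gar24} is \eqref{eq:gamma} with $\gamma$ replaced by $1$.
\end{remark}

For fixed $t_1$ and $t_2$, the two printed conditions hold for all large $J$ and do not involve $m$. The next result shows that no condition of this kind suffices, even if it is allowed to depend on the laws of $X$ and $\eps$.

\begin{proposition}\label{prop:counter}
Let $X$ be standard Gaussian, $t_1=1$ and $t_2=2$. There exist a centred noise $\eps$ that has a density and satisfies \textup{(H)}, integers $J_k\to\infty$, and cutoffs $0<m_k<C^{J_k}_{t_1,t_2}$, such that \eqref{eq:G} fails at $(J,m)=(J_k,m_k)$ for every $k$.
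\end{proposition}

\subsection{Speed of convergence}

Condition \eqref{eq:large} does not affect the Sobolev rates of \cite[Section 2.4]{Gar24}. Suppose that $\int(1+u^2)^\beta|\varphi_X(u)|^2\diff u<\infty$ for some $\beta>0$, so that $\norm{f_m-f}^2=O(m^{-2\beta})$.

If $|\varphi_\eps(u)|^2\gtrsim(1+u^2)^{-a}$, take $m=J^{1/(2a+2\beta+1)}$. If $|\varphi_\eps(u)|^2\gtrsim e^{-b|u|^\alpha}$, take $m=(\ln J/(2b))^{1/\alpha}$. In both cases $s_i$ grows at least like a positive power of $J$. Hence \eqref{eq:large} eventually holds, and $r_i$ decays faster than every power of $J$. Provided that $m<C^J_{t_1,t_2}$, Theorem~\ref{thm:main} gives the rates $J^{-2\beta/(2a+2\beta+1)}$ and $(\ln J)^{-2\beta/\alpha}$ respectively. For symmetric noise this proviso holds for large $J$, since then $\sup_{[-m,m]}|\log\varphi_\eps|=\ln(1/c_m)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

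Fix $i\in\{1,2\}$ and omit it from the notation until Step~3. Write $\varphi=\varphi_{Z_t}$. By \eqref{eq:L} and the condition $m<C^J_{t_1,t_2}$,
\begin{equation}\label{eq:apriori}
|\varphi|\ge e^{-2t}|\varphi_\eps|
\qquad\text{and}\qquad
|L|\le\ln J-(t_2-t_1)
\qquad\text{on }[-m,m].
\end{equation}
Let $G=\sqrt J(\hat\varphi-\varphi)$ and $w=\hat\varphi/\varphi-1$. On $[-m,m]$ we have
\begin{equation}\label{eq:w}
|w|\le\frac{e^{2t}|G|}{\sqrt J\,|\varphi_\eps|}\le\frac{\rho|G|}{s}.
\end{equation}
Fix $u\in[-m,m]$ and consider the events
\[
A=\Big\{\max_{[-m,m]}|G|\ge s\Big\},\qquad B=\big\{|G(u)|\ge\tfrac35s\big\}.
\]

\medskip
\noindent\textbf{Step 1} -- The error outside $A\cup B$.
Outside $A$, we have $|w|<1$ on $[-m,m]$. Then $L+\Log(1+w)$ is a continuous logarithm of $\hat\varphi$ that vanishes at $0$, so it equals $\log\hat\varphi$. The power series of $\Log(1+w)$ gives
\begin{equation}\label{eq:branch}
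|\log\hat\varphi-L|\le-\ln(1-|w|).
\end{equation}
Outside $B$, we have $|w(u)|\le\frac35\rho$. By convexity, $-\ln(1-z)\le\frac53z$ on $[0,\frac35]$, because $\ln\frac52<1$. Hence, outside $A\cup B$,
\[
|\log\hat\varphi(u)-L(u)|\le\tfrac53|w(u)|\le t_2-t_1,
\]
and \eqref{eq:apriori} shows that $\tilde L(u)=\log\hat\varphi(u)$. On $A\cup B$ we use $|\tilde L(u)-L(u)|\le2\ln J$. By \eqref{eq:w} and Lemma~\ref{lem:ecf}(a),
\begin{equation}\label{eq:pointwise}
\E|\tilde L(u)-L(u)|^2\le\frac{25}{9}\,\frac{e^{4t}}{J|\varphi_\eps(u)|^2}+4(\ln J)^2\big(\PP(A)+\PP(B)\big).
\end{equation}

\medskip
\noindent\textbf{Step 2} -- The probabilities of $A$ and $B$.
Lemma~\ref{lem:ecf}(c), with $x=\frac56s$ and $y=s$, gives $\PP(A)\le6^{3/2}r$. Hence $\PP(A)\le\PP(A)^{2/3}\le6r^{2/3}$. Part (b) of the lemma, and Chebyshev's inequality with part (a), give
\[
\PP(B)\le6e^{-s^2/8}\qquad\text{and}\qquad\PP(B)^{1/2}\le\frac{5m\sigma}{3s}.
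\]
Multiplying, we get $\PP(B)^{3/2}\le10r$, so $\PP(B)\le5r^{2/3}$. The last term of \eqref{eq:pointwise} is thus at most $44(\ln J)^2r^{2/3}$.

\medskip
\noindent\textbf{Step 3} -- Integration.
By Parseval's identity,
\begin{equation}\label{eq:parseval}
\norm{\hat f_{m,J}-f}^2-\norm{f_m-f}^2
=\frac1{2\pi}\int_{-m}^m|\tilde\varphi_X-\varphi_X|^2
\le\frac1{\pi(t_2-t_1)^2}\sum_{i=1}^2\int_{-m}^m|\tilde L_i-L_i|^2.
\end{equation}
Take expectations and insert \eqref{eq:pointwise}. The theorem follows, since $25/(9\pi)<1$ and $88/\pi<30$.\qed

\subsection{Proof of Corollary \ref{cor:G}}\label{sec:proofcor}

By \eqref{eq:large}, we have $s_i^2\ge80t_i$ and $e^{-s_i^2/4}\le(Jt_i)^{-5}$. Therefore
\[
r_i^2\le\frac{m^2\sigma_i^2}{80\,t_i(Jt_i)^5}
=\frac1{1280}\cdot\frac{\sigma_i^2}{Jt_i^2}\cdot\Big(\frac{4m}{(Jt_i)^2}\Big)^2
\le\Big(\frac{R_i}{10}\Big)^3.
\]
It follows that $30\,m(\ln J)^2r_i^{2/3}\le3KR_i$, and Theorem~\ref{thm:main} gives \eqref{eq:G}. For fixed $m$, the number $s_i^2$ is proportional to $J$ and $C^J_{t_1,t_2}\to\infty$, which proves the last assertion.\qed

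\subsection{Proof of Proposition \ref{prop:counter}}

We make $\varphi_\eps$ pass at a distance of order $J^{-1/2}$ from the origin. The empirical path can then pass on the wrong side, and the resulting error in its logarithm persists at higher frequencies. The probability of this is bounded below by the change of measure familiar from two-point lower bounds \cite[Chapter 2]{Tsy09}.

\medskip
\noindent\textbf{Step 1} -- The noise.
Let
\[
\eps=\xi+\sum_{k\ge1}10^{-k}(b_k-p_k),\qquad m_k=2\pi\cdot10^k,
\]
where $\xi$ is standard Gaussian, $b_k$ is Bernoulli with parameter $p_k\in[\frac14,\frac12)$, and these variables are independent. Then $\eps$ is centred, has a density, and has variance at most $2$. We choose $(p_k,J_k)$ by induction, so that \eqref{eq:G} fails at $(J_k,m_k)$ whatever the later choices are.

Fix $k$ and $p_1,\dots,p_{k-1}$. Write $m=m_k$, $p=p_k$, $q=1-p$ and $v=10^{-k}u$. Then
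\[
\varphi_\eps(u)=(q+pe^{\ii v})\,\psi(u),
\]
where $\psi$ is the characteristic function of $\eps-10^{-k}b_k$. On $[-m,m]$, the function $\psi$ has no zero and $|\log\psi|\le M$, with $M$ independent of $p_k,p_{k+1},\dots$ To see this, split $\psi$ into three factors. The factor coming from $\xi$ and the indices below $k$ is fixed and has no zero. The shift contributes $e^{-\ii pv}$, with $|pv|\le\pi$. The sum over the indices above $k$ is centred with variance at most $10^{-2k}/396$, so its characteristic function is within $2\pi^2/396<\frac12$ of $1$ on $[-m,m]$.

Since $q+pe^{\ii v}$ has real part at least $q-p>0$, the function $\varphi_\eps$ has no zero on $[-m_k,m_k]$. This applies to every $k$, so (H) holds.

\medskip
\noindent\textbf{Step 2} -- The right-hand side of \eqref{eq:G}.
Define $p$ by $q-p=a/\sqrt J$, where $a=a(k,M)>0$ is fixed in Step~3 and $J\ge4a^2$. Implied constants, and the meaning of ``large $J$'', depend only on $k$ and $M$.

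On $[-m,m]$ we have $|\log\varphi_\eps|\le|\Log(q+pe^{\ii v})|+M\le\frac12\ln J+O(1)$. Hence $m<C^J_{t_1,t_2}$ for large $J$, and $KR_i=O(J^{-1}\ln^2J)$. Moreover $|\psi|\ge e^{-M}$ there, and
\[
\int_0^{2\pi}\frac{\mathrm{d}v}{|q+pe^{\ii v}|^2}=\frac{2\pi}{q^2-p^2}=\frac{2\pi\sqrt J}{a}.
\]
The right-hand side of \eqref{eq:G} is therefore $\norm{f_m-f}^2+O(J^{-1/2})$.

\medskip
\noindent\textbf{Step 3} -- The left-hand side of \eqref{eq:G}.
Let $\QQ$ be the law under which the $J$ copies of $b_k$ used at time $t_2$ have parameter $q$ instead of $p$. Everything else, including the subtracted constants, is unchanged. Since $pq\ge\frac3{16}$,
\begin{equation}\label{eq:chi}
\E\Big[\Big(\frac{\mathrm{d}\QQ}{\mathrm{d}\PP}\Big)^2\Big]=\Big(1+\frac{(q-p)^2}{pq}\Big)^J\le e^{6a^2}.
\end{equation}
We have $p+qe^{\ii v}=e^{\ii v}\,\overline{(q+pe^{\ii v})}$. So under $\QQ$ the characteristic functions of $Z_{t_1}$ and $Z_{t_2}$ have distinguished logarithms $L_1$ and $L_2+\ii\theta$, where
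\[
\theta(u)=v-2\arg(q+pe^{\ii v})\in[v-\pi,v+\pi].
\]
In particular, $|\theta|\le3\pi$ on $[-m,m]$ and $\theta>3$ on $[m-1,m]$.

Under $\QQ$, both variables have variance at most $4$, and both characteristic functions have modulus at least $e^{-4-M}a/\sqrt J$ on $[-m,m]$. Let $D$ be the event that $\hat\varphi_1$ and $\hat\varphi_2$ approximate these two functions with relative error at most $\frac12$ throughout $[-m,m]$. By Lemma~\ref{lem:ecf}(c), with $y=2x=\frac12e^{-4-M}a$, we can fix $a=a(k,M)$ so large that $\QQ(D)\ge\frac12$ for all $J\ge4a^2$. The Cauchy--Schwarz inequality and \eqref{eq:chi} then give $\PP(D)\ge\frac14e^{-6a^2}$.

On $D$, the argument for \eqref{eq:branch} shows that $\log\hat\varphi_1$ and $\log\hat\varphi_2$ are within $\ln2$ of $L_1$ and $L_2+\ii\theta$ on $[-m,m]$. Their moduli are at most $\frac12\ln J+O(1)$, so they are not truncated when $J$ is large. Hence $|\tilde\varphi_X-\varphi_X|\ge3-2\ln2>1$ on $[m-1,m]$. By the equality in \eqref{eq:parseval},
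\[
\E\norm{\hat f_{m,J}-f}^2\ge\norm{f_m-f}^2+\frac{e^{-6a^2}}{8\pi}.
\]
In view of Step~2, inequality \eqref{eq:G} fails for large $J$. Choosing such a $J=J_k\ge k$ determines $p_k$ and completes the induction.\qed

\section{Conclusion and perspectives}

Garnier's risk bound follows from estimates at a single frequency and one level-crossing inequality. The same argument shows that the remainder is exponentially small in $s_i^2$. Proposition~\ref{prop:counter} shows that the minimum of $|\varphi_\eps|$ matters as well as the integral of $|\varphi_\eps|^{-2}$: a narrow dip contributes little to the integral, but it can change the branch of the logarithm.

We have not examined the adaptive procedure or the multiplicative model of \cite{Gar24}. Lemma~\ref{lem:ecf} applies to any sample with finite variance, so it may be of use for them too.

\appendix

\section{A useful lemma}\label{sec:lemma}

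We use Hoeffding's inequality \cite[Theorem 2]{Hoe63} in the following form. If $U_1,\dots,U_J$ are independent with values in $[-1,1]$, then $\PP\big(\sum_j(U_j-\E U_j)\ge z\sqrt J\big)\le e^{-z^2/2}$ for all $z>0$.

\begin{lemma}\label{lem:ecf}
Let $Z^1,\dots,Z^J$ be independent copies of a real variable $Z$ with variance $\sigma^2<\infty$, and let $G(u)=J^{-1/2}\sum_j\big(e^{\ii uZ^j}-\varphi_Z(u)\big)$. For $u\in\R$, $m>0$ and $0<x<y$,
\begin{enumerate}
\item[(a)] $\E|G(u)|^2\le\min(1,\sigma^2u^2)$;
\item[(b)] $\PP(|G(u)|\ge x)\le6e^{-3x^2/8}$;
\item[(c)] $\displaystyle\PP\Big(\max_{[-m,m]}|G|\ge y\Big)\le\frac{\sqrt6\,m\sigma}{y-x}\,e^{-3x^2/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translating $Z$ does not change $|G|$, so we assume $\E[Z]=0$.

(a) We have $\E|G(u)|^2=\Var(e^{\ii uZ})$. This is at most $\E|e^{\ii uZ}|^2=1$, and also at most $\E|e^{\ii uZ}-1|^2\le\sigma^2u^2$.

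(b) If $|G(u)|\ge x$, then $\operatorname{Re}(\omega G(u))\ge x\sqrt3/2$ for some sixth root of unity $\omega$. For each of the six roots, apply Hoeffding's inequality to $U_j=\operatorname{Re}(\omega e^{\ii uZ^j})$.

(c) The function $G$ is of class $C^1$, with $G(0)=0$, and $|G|$ is even. On the event in (c), choose $u_1\in[0,m]$ with $|G(u_1)|\ge y$, and let $u_0$ be the last point of $[0,u_1]$ at which $|G|=x$. Then $|G|\ge x$ on $[u_0,u_1]$, so
\[
y-x\le|G(u_1)-G(u_0)|\le\int_0^m|G'(u)|\,\mathbf 1_{\{|G(u)|\ge x\}}\diff u.
\]
Now $\E|G'(u)|^2=\Var(Ze^{\ii uZ})\le\sigma^2$. By the Cauchy--Schwarz inequality and (b), the integral has expectation at most $m\sigma\sqrt6\,e^{-3x^2/16}$. Markov's inequality gives (c).
\end{proof}

\end{document}
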